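# Exactly Minimax Randomized Switching

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study sequential decisions under an arbitrary bounded loss, where one of $m$ constituent algorithms is selected at random at each time and the benchmark is the best sequence of selections with $r$ switches. Kozat and Singer bounded the regret in terms of the data length $n$, and later work found its optimal order. We state the guarantee in terms of the loss $\delta$ of the benchmark and determine the optimal guarantee itself, for every $m$. First, for each price $\lambda$ per switch, we give an algorithm with expected loss at most $(\delta+\lambda r+b)/v$ for all $n$ and $r$, and prove that its constants $v$ and $b$ cannot be improved. Second, given bounds on $r$ and $\delta$, we find the exact minimax regret for binary losses and its exact leading constant for real-valued losses. Third, for $m=2$ we find the exact minimax regret for every $n$ and $r$. Asymptotically, one switch multiplies Cover's value $\sqrt{n/(2\pi)}$ by $\pi^2/4$.**

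***Index Terms*—Individual sequences, minimax regret, prediction, randomized, switching, universal.**

## I. Introduction

When no statistical model is assumed for a signal, a sequential algorithm can be judged against the best member of a competition class, chosen in hindsight. For signals whose character changes over time, a natural class consists of the rules that follow one strategy for a while and then move to another. The order of the excess loss, or regret, against this class is known. This paper asks for its exact value and for algorithms that attain it.

Let $\{y[t]\}_{t\ge1}$ be an individual sequence and let $\hat y_j[t]$, $j=1,\dots,m$, be the outputs of $m\ge2$ constituent algorithms. The loss $l$ is any function with values in $[0,A]$, and we rescale so that $A=1$. Let $\ell_t\in[0,1]^m$ have entries $\ell_{t,j}=l(y[t],\hat y_j[t])$. Before $y[t]$ is revealed, a randomized algorithm draws an index from a distribution $w_t$ and repeats that output as its estimate $\hat Y[t]$. Its expected accumulated loss is

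$$L_n=\sum_{t=1}^nE\,l(y[t],\hat Y[t])=\sum_{t=1}^n\langle w_t,\ell_t\rangle .$$

A *competitor* is a sequence of indices $a_1,\dots,a_n$. We write $r$ for its number of switches and $\delta=\sum_t\ell_{t,a_t}$ for its loss. The main theorem of Kozat and Singer [1] gives, after tuning and up to lower-order terms,

$$L_n\le\delta+\sqrt{\tfrac n2\big(r\ln n+(r+1)\ln m\big)},\tag{1}$$

at a cost per sample that grows linearly with $n$.

In applications such as tracking the best quantizer [2], a good competitor incurs only a small fraction of the largest possible loss. A guarantee in terms of $\delta$ is then much stronger than one in terms of $n$. We find the best such guarantees.

- Theorem 1 gives the optimal bound that is linear in $\delta+\lambda r$, for every $m$ and every $\lambda>0$.
- Theorem 2 gives the optimal bound when each number of switches is assigned a loss budget.
- Theorem 3 returns to the parameters of (1) and gives the exact minimax regret for $m=2$.

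Much has been proved about this problem under the name of tracking the best expert. Fixed Share [3] obtains a bound like (1) with $O(m)$ operations per sample, and it has small-loss versions [4]. Buchbinder *et al.* [5] removed the factor $\ln n$ by means of a shifted entropy. Gokcesu and Kozat [6] obtained the optimal order without prior information, and Pasteris *et al.* [7] obtained it for all segmentations at once. These results are optimal up to constant factors.

The exact results that we know of for this game concern $r=0$. Cover [8] solved the fixed-length game for $m=2$, and only a few further values of $m$ are understood; see [9], [10]. The work closest to ours is that of Abernethy, Warmuth and Yellin [11]. They solved the game with a loss budget for every $m$, with $r=0$ and binary losses, by simulating a random future. Abernethy and Warmuth [12] extended this random playout method to general budgets in games where one action is charged per round. The playout value in Theorem 2 and the martingale argument in our lower bounds come from these two papers. What we add is the treatment of simultaneous and real-valued losses against switching competitors, the stationary perturbation of Theorem 1, and the evaluation of the resulting values. Algorithm 1 also uses the perturbed leader principle [13] and the work function from metrical task systems [14].

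Section II presents the algorithms, each followed by its performance result and proof. Section III gives examples and concludes.

## II. Randomized Algorithms

We write $e_j$ for the $j$th unit vector, $\mathbf 1$ for the all-ones vector, $\min x$ for the smallest entry of $x$, and $H_m=\sum_{i\le m}1/i$.

Let the *letters* $J_1,J_2,\dots$ be independent and uniform on $\{1,\dots,m\}$. We call $\ell_t=e_{J_t}$ the *test sequence*. It arises from $\hat y_j[t]=j$, $y[t]=J_t$ and $l(y,\hat y)=1\{y=\hat y\}$, so seeing the constituent outputs in advance is of no help. On the test sequence, for every algorithm,

$$L_t-t/m\ \text{ is a martingale with bounded increments.}\tag{2}$$

The test sequence serves only to define constants and prove lower bounds. All upper bounds hold for every individual sequence. In Sections II-A and II-B, algorithms are not told $n$.

### A. A Price per Switch

Fix $\lambda>0$ and define $C:\mathbb R^m\to\mathbb R^m$ by

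$$(Cs)_j=\min\{s_j,\ \min s+\lambda\}.$$

Call $s$ *closed* if $Cs=s$. Let $X_0=0$ and $X_t=C(X_{t-1}+e_{J_t})$. Then $Z_t=X_t-(\min X_t)\mathbf 1$ is a Markov chain on the closed vectors with minimum zero. We show below that it has a unique stationary law $\nu$. For $Z\sim\nu$, with second smallest entry $Z_{(2)}$, set

$$v=E\min\{1,Z_{(2)}\},\qquad b=E[\text{first entry of }Z]\le\lambda.$$

These constants depend only on $m$ and $\lambda$.

**Algorithm 1**

**Step 1:** Set $s_0=0$.

**Step 2:** At each time $t$:

- **Step 2.1** Draw $Z\sim\nu$. Let $j$ index a smallest entry of $s_{t-1}+Z$, and let $g$ be the gap between its two smallest entries. Accept $j$ with probability $\min\{1,g\}$. Otherwise repeat this step with a new draw.
- **Step 2.2** Output $\hat Y[t]=\hat y_j[t]$.
- **Step 2.3** Set $s_t=C(s_{t-1}+\ell_t)$.

**Theorem 1:** *For every $m\ge2$, $\lambda>0$ and loss sequence in $[0,1]^m$, Algorithm 1 satisfies, for all $n$ and all competitors,*

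$$L_n\le\frac{\delta+\lambda r+b}{v}.\tag{3}$$

*Conversely, if an algorithm always satisfies $L_n\le c_1(\delta+\lambda r)+c_2$, then $c_1\ge1/v$. If $c_1=1/v$, then $c_2\ge b/v$.*

Thus no algorithm has a better bound of this form. The following relaxation is easier to compare with (1). Put

$$\gamma=\Big(1+\frac1{\ln m}\Big)\ln(1+m\ln m)=\ln m+\ln\ln m+O(1).$$

**Corollary 1:** *We have $v\ge1-\gamma/(2\lambda)$. Given $r$ and $k\ge0$, let $\Gamma=(r+1)\gamma$ and*

$$\lambda=\frac\gamma2+\sqrt{\frac{\gamma^2}4+\frac{\gamma k}{2(r+1)}}.$$

*Then $v\ge1/2$, and every competitor with at most $r$ switches and $\delta\le k$ satisfies*

$$L_n\le\delta+\Gamma+\sqrt{2k\Gamma+\Gamma^2}.\tag{4}$$

The data length does not appear in (4). The choice $k=n$ is always valid and removes the $\ln n$ from (1).

*Proof of Theorem 1:* Suppose the recursion of Step 2.3 starts from a closed vector $z$. By induction, its $i$th entry is the minimum, over index paths ending at $i$, of the starting entry of $z$ plus the loss of the path plus $\lambda$ per switch. A final switch after the last round is allowed. In particular,

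$$\min s_n=\min_{\text{competitors}}(\delta+\lambda r).\tag{5}$$

We first show that $\nu$ exists. Start from any closed $z$ with minimum zero, and apply the letters $2,3,\dots,m$, repeated $\lceil2\lambda/\min\{1,\lambda\}\rceil$ times. A path that avoids index 1 pays at least $\min\{1,\lambda\}$ per repetition, hence at least $2\lambda\ge z_1+\lambda$ in total. A path that visits 1 and ends at $i$ pays at least $z_1+\lambda1\{i\ne1\}$, and this cost is attained.

This fixed word therefore sends every state to $z^*=(0,\lambda,\dots,\lambda)$. By Doeblin's criterion, the stationary law exists and is unique. It gives positive mass to $z^*$, so $v>0$, and the hitting time of $z^*$ has finite mean. By uniqueness, $\nu$ is invariant under permutations of the indices.

Define the potential

$$\Phi(s)=E\min(s+Z),\qquad Z\sim\nu .$$

Then $\Phi(0)=0$ and

$$\min s\le\Phi(s)\le\min s+b.\tag{6}$$

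For all vectors $s$ and $z$,

$$\min(Cs+z)=\min_{i,j}\big(s_i+\lambda1\{i\ne j\}+z_j\big)=\min(s+Cz).\tag{7}$$

Since $Z$ is closed, (7) gives $\Phi(Cs)=\Phi(s)$.

Now let $s$ be closed and let $J$ be a uniform letter independent of $Z$. By stationarity, $C(Z+e_J)=Z'+\min(Z+e_J)\mathbf 1$ with $Z'\sim\nu$. Also $E\min(Z+e_J)=v/m$. Hence (7) gives

$$\frac1m\sum_j\Phi(s+e_j)=E\min\big(s+C(Z+e_J)\big)=\Phi(s)+\frac vm .$$

Equivalently,

$$\sum_j\big[\Phi(s+e_j)-\Phi(s)\big]=v\qquad\text{for every closed }s.\tag{8}$$

Let a vector $x$ have a smallest entry at $j$ and gap $g$. Then $\min(x+e_i)-\min x$ equals $\min\{1,g\}$ for $i=j$ and is zero otherwise. One draw in Step 2.1 thus accepts $j$ with probability $\Phi(s_{t-1}+e_j)-\Phi(s_{t-1})$. By (8),

$$w_{t,j}=\big[\Phi(s_{t-1}+e_j)-\Phi(s_{t-1})\big]/v .$$

Moreover, for every $\ell\in[0,1]^m$,

$$\min(x+\ell)-\min x\ge\min\{\ell_j,g\}\ge\ell_j\min\{1,g\}.$$

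Taking $x=s_{t-1}+Z$ and averaging yields

$$\Phi(s_t)-\Phi(s_{t-1})\ge v\langle w_t,\ell_t\rangle .$$

Summing over $t$ and using (5) and (6) proves (3).

For the converse, run any algorithm on the test sequence, so that $s_t=X_t$. By (8), $\Phi(X_t)-vt/m$ is a martingale with bounded increments. Together with (6), this gives

$$vn/m-b\le E\min X_n\le vn/m.\tag{9}$$

By (2), $EL_n=n/m$. Letting $n\to\infty$ in $EL_n\le c_1E\min X_n+c_2$ gives $c_1\ge1/v$.

Finally, let $\theta$ be the hitting time of $z^*$. Since $Z$ is closed, $\min(z^*+Z)$ is the first entry of $Z$. Hence $\Phi(X_\theta)=\min X_\theta+b$. Optional stopping of the martingale $vL_t-\Phi(X_t)$ gives

$$E\big[L_\theta-(\min X_\theta)/v\big]=b/v .$$

Therefore $c_1=1/v$ forces $c_2\ge b/v$. □

*Proof of Corollary 1:* We bound $v$ using the shifted entropy of [5]. Let $\beta=1/(m\ln m)$ and $\eta=\lambda^{-1}\ln(1+1/\beta)$. Minimizing over probability vectors $p$, define

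$$\Psi(s)=\min_p\Big\{\langle p,s\rangle+\frac1\eta\sum_j(p_j+\beta)\ln(p_j+\beta)\Big\}.$$

The minimizer is $\nabla\Psi(s)$ and has the form $p_j=(ce^{-\eta s_j}-\beta)^+$, where $c$ normalizes. Since $ce^{-\eta\min s}\le1+\beta$, it vanishes wherever $s_j\ge\min s+\lambda$. Hence $\Psi(Cs)=\Psi(s)$.

Raising $s_j$ by $u\ge0$ does not decrease $c$, so the new $j$th weight is at least $p_j-\eta u(p_j+\beta)$. Integrating over $u\in[0,1]$ and summing over $j$,

$$\sum_j\big[\Psi(s+e_j)-\Psi(s)\big]\ge1-\frac{\eta(1+m\beta)}2=1-\frac\gamma{2\lambda}.$$

So $E\Psi(X_n)\ge\Psi(0)+(n/m)(1-\gamma/(2\lambda))$. Since $\Psi(s)-\min s$ is bounded, (9) gives the bound on $v$.

Write $\lambda=\gamma/2+\mu$, so that $1/v\le\lambda/\mu$. Then (3) and $b\le\lambda$ give

$$L_n-\delta\le\frac{\gamma k}{2\mu}+(r+1)\Big(\mu+\gamma+\frac{\gamma^2}{4\mu}\Big).$$

The stated $\lambda$ turns this into (4), and it satisfies $\lambda\ge\gamma$. □

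*Implementation:* By (8), Step 2.1 uses $1/v$ draws on average. The law $\nu$ depends on neither the time nor the data, and $L_n$ depends only on the marginal law of each selection. One list of draws can therefore be reused at all times. Apart from generating this list, the tuning of Corollary 1 costs $O(m)$ expected operations per sample.

Exact draws can be avoided. Replace $\nu$ by the law of $Z_t$, with $t$ uniform on $\{0,\dots,N-1\}$. By (7), the left side of (8) then telescopes to

$$\frac mN\big[E\min(s+X_N)-\min s\big]\ge\frac mN E\min X_N\ge v-\frac{m\lambda}N,$$

where we used (9). For $N>m\lambda/v$, the same proof gives (3) with $v-m\lambda/N$ in place of $v$ and $\lambda$ in place of $b$. Each draw now costs $O(mN)$ operations.

### B. A Loss Budget for Each Number of Switches

A linear bound need not be optimal at a given pair $(r,\delta)$. We therefore fix arbitrary integer budgets $k_0\ge k_1\ge\dots\ge k_{\bar r}\ge0$.

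The *rounded loss* $\bar\delta$ of a competitor is obtained by rounding its loss on each segment up to an integer and summing. Thus $\bar\delta<\delta+r+1$, and $\bar\delta=\delta$ for binary losses. A competitor is *within budget* if $r\le\bar r$ and $\bar\delta\le k_r$.

Let $\tau$ be the first time at which the test sequence has no competitor within budget, and define

$$V=\frac{E\tau}m-1 .$$

A stretch containing all $m$ letters forces a loss or a switch. So $\tau$ is at most a sum of $k_0+\bar r+1$ coupon collection times, and

$$E\tau\le(k_0+\bar r+1)mH_m.\tag{10}$$

The algorithm stores a nonnegative array $S=(S_{j,q})$, with rows $j=1,\dots,m$ and columns $q=0,\dots,\bar r$. For a vector $x$, the array $S+x$ has $x_j$ added to every entry of row $j$. Floors and ceilings act entrywise. Switching is represented by

$$(DS)_{j,q}=\min\Big\{S_{j,q},\ \min_{i,\ q'<q}\lceil S_{i,q'}\rceil\Big\}.$$

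For an integer array $S$, call a path $(a_0,\dots,a_t)$ with $q'$ switches *admissible* if, for some $q\le\bar r-q'$,

$$S_{a_0,q}+\#\{1\le u\le t:a_u=J_u\}\le k_{q+q'} .$$

Prefixes of admissible paths are admissible. Let $T(S)$ be the least $t\ge0$ for which there is no admissible path. Then $T(S)\le T(0)=\tau$.

For a real array, define

$$F(S)=\frac1m\,E\,T(\lfloor S+U\rfloor),$$

where $U$ is uniform on $[0,1)^m$ and independent of the letters. For an integer array, $U$ has no effect. Call an integer array *live* if $S_{j,q}\le k_q$ for some $(j,q)$.

**Algorithm 2**

**Step 1:** Set $S=0$.

**Step 2:** At each time $t$:

- **Step 2.1** For each $j$, compute
$$\omega_j=\inf_{0<x\le1}\frac{F(S)-F(S+xe_j)}x .$$
- **Step 2.2** Select $j$ with probability $\omega_j/\sum_i\omega_i$ and output $\hat y_j[t]$. If $\lceil S\rceil$ is not live, select arbitrarily.
- **Step 2.3** Replace $S$ by $D(S+\ell_t)$.

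**Theorem 2:** *For every loss sequence in $[0,1]^m$, every $n$ and every competitor within budget, Algorithm 2 satisfies*

$$L_n\le\min\{\bar\delta,\ \delta+r\}+V-k_r\le V.\tag{11}$$

*Conversely, every algorithm has $L_n\ge V$ on some binary loss sequence that has a competitor within budget.*

Since the budgets are arbitrary, the theorem gives the exact tradeoff between guarantees against different numbers of switches.

Equal budgets give the minimax regret. For an integer $k\ge0$, let $\rho(m,r,k)$ be the least bound on $L_n-\delta$ that an algorithm can guarantee for all $n$, all binary losses, and all competitors with at most $r$ switches and $\delta\le k$. Define $\rho^*(m,r,k)$ in the same way for losses in $[0,1]$. For independent standard Brownian motions $B_1,\dots,B_m$, let

$$G(m,r)=E\max\sum_{i=1}^{r+1}\big[B_{j_i}(x_i)-B_{j_i}(x_{i-1})\big],$$

where the maximum is over all indices $j_i$ and all $0=x_0\le\dots\le x_{r+1}=1$.

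**Corollary 2:** *Let $m\ge2$ and $r\ge0$, and define $\tau$ with $\bar r=r$ and $k_0=\dots=k_r=k$. Then*

$$\rho(m,r,k)=\frac{E\tau}m-k-1,\tag{12}$$

$$\rho(m,r,k)\le\rho^*(m,r,k)\le\rho(m,r,k+r)+r,\tag{13}$$

$$\lim_{k\to\infty}\frac{\rho(m,r,k)}{\sqrt k}=\lim_{k\to\infty}\frac{\rho^*(m,r,k)}{\sqrt k}=G(m,r).\tag{14}$$

For $r=0$, (13) shows that the value found in [11] is also exact for real-valued losses. Equal segments give $G(m,r)\ge\sqrt{r+1}\,E\max_jB_j(1)$. Hence the coefficient $\sqrt{2\Gamma}$ of $\sqrt k$ in (4) is asymptotically optimal as $m\to\infty$, uniformly in $r$.

*Proof of Theorem 2:* We establish four properties of $F$.

*(a) Raising row $j$ decreases $F$ by a nonnegative amount, and this amount does not shrink when other rows are raised.*

Grouping paths by $a_0$ gives $T(S)=\max_jT_j$, where $T_j$ is a nonincreasing function of row $j$ alone. For $x\ge x'$, the difference $\max\{x,y\}-\max\{x',y\}$ is nonnegative and nonincreasing in $y$. Apply this for fixed letters and fixed $U$, and then average.

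*(b) $F(DS)=F(S)$.*

First let $S$ be an integer array. Since $DS\le S$, we have $T(DS)\ge T(S)$. Conversely, suppose a path is admissible through an entry $(DS)_{j,q}=S_{i,q'}$ with $q'<q$. Changing its first index to $i$ adds at most one switch, so the new path is admissible for $S$. Thus $T(DS)=T(S)$.

For a real array, $\lceil x\rceil\ge\lfloor x+U_i\rfloor$ gives

$$D\lfloor S+U\rfloor\le\lfloor DS+U\rfloor\le\lfloor S+U\rfloor .$$

The two outer arrays have the same value of $T$, which proves (b).

*(c) $F(S)\ge k_q+1-S_{j,q}$ for every $(j,q)$.*

For an integer array with $S_{j,q}\le k_q$, the constant path $j$ is admissible until letter $j$ has occurred $k_q+1-S_{j,q}$ times. Each occurrence takes mean time $m$. If $S_{j,q}>k_q$, the claim is trivial. The real case follows from $E\lfloor x+U_j\rfloor=x$.

*(d) If $\lceil S\rceil$ is live, then $\sum_j\omega_j\ge1$.*

For an integer array $Q$, put $p_j(Q)=F(Q)-F(Q+e_j)$. Suppose $Q$ is live, so that $T(Q)\ge1$. A path that is admissible for $Q+e_{J_1}$ on the letters $J_2,J_3,\dots$ becomes admissible for $Q$ on $J_1,J_2,\dots$ when its first index is repeated. Therefore

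$$ET(Q)\ge1+\frac1m\sum_jET(Q+e_j),$$

which is the same as

$$\sum_jp_j(Q)\ge1.\tag{15}$$

Now let $S$ be real. Write $(u,U_{-j})$ for $U$ with its $j$th entry replaced by $u$, and let $h(u)=EF(\lfloor S+(u,U_{-j})\rfloor)$. For $0<x\le1$,

$$\begin{aligned}F(S)-F(S+xe_j)&=\int_0^1h-\int_x^{1+x}h=\int_0^x\big[h(u)-h(u+1)\big]du\\&=x\,E\,p_j\big(\lfloor S+(xU_j,U_{-j})\rfloor\big).\end{aligned}\tag{16}$$

Choose any $x_1,\dots,x_m\in(0,1]$, and let

$$Q=\lfloor S+(x_1U_1,\dots,x_mU_m)\rfloor .$$

This array is live because $Q\le\lceil S\rceil$. By (a), lowering $U_i$ to $x_iU_i$ for all $i\ne j$ cannot increase $p_j$. So (16) and (15) give

$$\sum_j\frac{F(S)-F(S+x_je_j)}{x_j}\ge E\sum_jp_j(Q)\ge1 .$$

Taking the infimum over each $x_j$ separately proves (d).

We now prove (11). Fix a competitor within budget, and let $S[t]$ be the array after time $t$. Suppose the competitor uses $j$ at time $t$ and has switched $q$ times so far. By induction, $S[t]_{j,q}$ is at most its rounded loss on finished segments plus its unrounded loss on the current segment. Hence $\lceil S[t]\rceil$ is live for all $t\le n$, and

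$$S[n]_{a_n,r}\le\min\{\bar\delta,\delta+r\}.$$

At time $t$, write $S=S[t-1]$ and add $\ell_t$ one row at a time. Properties (b), (a) and (d) give

$$F(S)-F(S[t])\ge\sum_j\big[F(S)-F(S+\ell_{t,j}e_j)\big]\ge\sum_j\omega_j\ell_{t,j}\ge\langle w_t,\ell_t\rangle .$$

Summing yields $L_n\le F(0)-F(S[n])$. Since $F(0)=V+1$, property (c) proves (11).

For the converse, (2), (10) and optional stopping give $EL_\tau=E\tau/m$ for every algorithm. Hence $EL_{\tau-1}\ge V$. The first $\tau-1$ terms of the test sequence always have a competitor within budget, so some realization is the required sequence. □

*Proof of Corollary 2:* Equation (12) is Theorem 2 with equal budgets. The first inequality of (13) is immediate. For the second, $\delta\le k$ implies $\bar\delta\le k+r$, so we apply (11) with all budgets equal to $k+r$.

For (14), fix $m$ and $r$. Let $\delta^*(t)$ be the least loss with at most $r$ switches on the first $t$ letters, and let $\Delta(t)=t/m-\delta^*(t)$. The increments of $\delta^*$ are 0 or 1, so $\delta^*(\tau)=k+1$. Thus (12) reads $\rho=E\Delta(\tau)$.

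Let $M_j(t)=t/m-\#\{u\le t:J_u=j\}$. Then $\Delta(t)$ is the largest sum of $r+1$ increments of these martingales over consecutive intervals covering $[0,t]$. In particular,

$$|\Delta(\tau)|\le2(r+1)\max_j\max_{t\le\tau}|M_j(t)| .$$

Doob's inequality, Wald's identity and (10) give $E\Delta(\tau)^2=O(k)$. Hence $\Delta(\tau)/\sqrt k$ is uniformly integrable. Since $\tau/m=k+1+\Delta(\tau)$, we also have $\tau/(mk)\to1$ in probability.

By Donsker's theorem, $k^{-1/2}M(\lfloor mkx\rfloor)$ converges in law, as a process in $x$, to $B(x)-\bar B(x)\mathbf 1$, where $\bar B=\frac1m\sum_jB_j$. The term $\bar B$ contributes $-\bar B(1)$ to every competitor and has mean zero. The continuous mapping theorem gives the first limit in (14), and (13) gives the second. □

*Implementation:* By (16), the numerator in Step 2.1 is piecewise linear in $x$, with at most $\bar r+1$ breakpoints. The infimum is attained at one of them or at $x=1$. A sample of $T$ is computed by dynamic programming along a simulated letter sequence. Its second moment is polynomially bounded, by the coupon argument behind (10). Averaging therefore gives $w_t$ with expected $\ell_1$ error $\varepsilon$ in expected time polynomial in $m,\bar r,k_0$ and $1/\varepsilon$. The array does not depend on $w_t$, so these errors simply add to (11).

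### C. Two Constituent Algorithms and a Given Data Length

Let $m=2$, and let $R(n,r)$ be the minimax value of $L_n-\delta$ against competitors with at most $r$ switches, when $n$ and $r$ are given and losses lie in $[0,1]$. Put $x_t=\ell_{t,2}-\ell_{t,1}$ and

$$f_r(x)=\max\sum_{t=1}^n\xi_tx_t,$$

where the maximum is over $\xi\in\{\pm1\}^n$ with at most $r$ sign changes. Let $\sigma_1,\dots,\sigma_n$ be independent fair signs, and define

$$\psi_t(x_1,\dots,x_t)=Ef_r(x_1,\dots,x_t,\sigma_{t+1},\dots,\sigma_n).$$

Cover's rule [8] plays

$$w_{t,1}-w_{t,2}=\tfrac12\big[\psi_t(x_1,\dots,x_{t-1},1)-\psi_t(x_1,\dots,x_{t-1},-1)\big]\in[-1,1].$$

Its optimality is classical. Our contribution is its value.

Let $\epsilon_r=1$ for even $r$ and $\epsilon_r=0$ for odd $r$. Define

$$g_r(y)=\sum_{\substack{j\ge1\\ j\equiv r\ (\mathrm{mod}\ 2)}}\min\Big\{1,\frac rj\Big\}y^j,\qquad \phi_c(z)=\frac{\cosh(u/2)}{\cosh((c+\frac12)u)},\quad z=\frac1{\cosh u}.$$

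For each integer $c\ge1$, $\phi_c$ is a rational function of $z$. We write $[z^n]$ for the coefficient of $z^n$.

**Theorem 3:** *For all $n\ge1$ and $r\ge0$,*

$$R(n,r)=\frac{\epsilon_r}2E|\sigma_1+\dots+\sigma_n|+n\,[z^n]\sum_{c\ge1}g_r(\phi_c(z)).\tag{17}$$

*For fixed $r$, $R(n,r)\sim\kappa_r\sqrt{n/(2\pi)}$ and $G(2,r)=\kappa_r/\sqrt\pi$, where*

$$\kappa_r=\epsilon_r+\int_0^\infty g_r(\operatorname{sech}x)\,dx .\tag{18}$$

The proof uses a run-shortening operation familiar from box-ball systems [15], and a discrete cyclic form of the renewal property of extrema in [16]. The statistic $f_1(\sigma)$ also appears in Hodges' bivariate sign test [17].

*Proof of Theorem 3:* The regret equals $\frac12[f_r(x)-\sum_t(w_{t,1}-w_{t,2})x_t]$. Under Cover's rule, convexity in $x_t\in[-1,1]$ gives $\psi_t\le\psi_{t-1}+(w_{t,1}-w_{t,2})x_t$. So the regret is at most $\psi_0/2$. Every algorithm has mean regret $\psi_0/2$ on $x=\sigma$. Hence

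$$R(n,r)=\tfrac12Ef_r(\sigma).$$

*Cyclic form.* Extend $\sigma$ to all integers by $\sigma_{t+n}=(-1)^r\sigma_t$, and extend each $\xi$ in the same way. Call any $n$ consecutive steps a period. If $\xi$ has $q$ changes within $\{1,\dots,n\}$, its extension has $q$ or $q+1$ changes per period, whichever has the parity of $r$. So $f_r(\sigma)$ is the maximum over extended sequences with at most $r$ changes per period.

*Shortening the runs.* Suppose $\sigma$ has $N\ge1$ runs per period, of lengths $b_1,\dots,b_N$. Then $N\equiv r\pmod2$. Obtain $\sigma'$ by deleting one symbol from every run. With $f_r=0$ for the empty sequence, we claim that

$$f_r(\sigma)=f_r(\sigma')+\min\{r,N\}.\tag{19}$$

If $r>N$, both sequences can be matched perfectly, and (19) is clear. Let $r\le N$. We may take $\xi$ constant on each run: keep one of its values there, agreeing with $\sigma$ if possible. This adds neither changes nor disagreements.

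Let $I$ be the set of runs on which $\xi$ disagrees with $\sigma$, viewed as a subset of the $N$-cycle. Then $\xi$ has $N-2\alpha$ changes per period, where $\alpha$ is the number of arcs of $I$, taken as zero for the whole cycle. The least number of disagreements per period is therefore

$$d=\min\Big\{\sum_{i\in I}b_i:\ I\text{ consists of }\tfrac{N-r}2\text{ pairwise nonadjacent indices}\Big\}.$$

This formula remains valid when some $b_i$ are zero, since an empty run can be given a neighbor's value of $\xi$. Lowering all $b_i$ by one thus lowers $d$ by $(N-r)/2$ and the period by $N$. As $f_r=n-2d$, (19) follows.

Let $N_c$ be the number of changes per period after $c-1$ shortenings, with $N_c=0$ once the sequence is constant or empty. For odd $r$, the process ends with the empty sequence. For even $r$, it preserves the sum over a period and ends with a constant or empty sequence. Therefore

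$$f_r(\sigma)=\epsilon_r|\sigma_1+\dots+\sigma_n|+\sum_{c\ge1}\min\{r,N_c\}.\tag{20}$$

*The law of $N_c$.* Drive a counter on $\{0,\dots,c\}$ by $\sigma$, ignoring steps that would leave this range. It completes a *crossing* when it reaches one end, having last visited the other. We claim that its long-run number of crossings per period is $N_c$.

This is clear for $c=1$ and for constant $\sigma$. Otherwise, read the counter at the ends of runs, and subtract one from the readings that follow positive runs. The new readings are those of a counter on $\{0,\dots,c-1\}$ driven by $\sigma'$. The two counters alternate between their ends in the same way, so the claim follows by induction on $c$.

If $N_c\ge1$, the extended sequence contains recurring intervals with sum $c$. Each drives the counter to $c$ from any start. There is thus a unique two-sided trajectory. It repeats after $n$ steps, reflected if $r$ is odd, and completes exactly $N_c$ crossings in every period.

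Under independent fair signs, the durations $\theta_1,\theta_2,\dots$ of successive crossings are independent with generating function $\phi_c$. Indeed, $h(i)=\cosh((i+\frac12)u)$ satisfies $h(-1)=h(0)$ and $\frac z2[h(i-1)+h(i+1)]=h(i)$, so optional stopping gives $Ez^{\theta_1}=h(0)/h(c)$.

Let $j\ge1$ have the parity of $r$. The law of the extended sequence is shift invariant, so

$$jP(N_c=j)=nP(N_c=j\text{ and a crossing ends at time }0).$$

The last event holds exactly when $\sigma_1,\dots,\sigma_n$ drive a counter started at one of the two ends through $j$ crossings, the last finishing at time $n$. The two starting ends give disjoint events, by uniqueness of the trajectory. Hence

$$P(N_c=j)=\frac{2n}jP(\theta_1+\dots+\theta_j=n)=\frac{2n}j[z^n]\phi_c(z)^j .$$

Substituting into (20) proves (17).

*Asymptotics.* Donsker's theorem and Doob's inequality give $R(n,r)/\sqrt n\to G(2,r)/\sqrt2$. The first term of (17), divided by $\sqrt n$, tends to $\epsilon_r/\sqrt{2\pi}$. So the second term, divided by $\sqrt n$, has a limit $\zeta$. Since $\sum_nz^n/\sqrt n\sim\sqrt{\pi/(1-z)}\sim\sqrt{2\pi}/u$ as $u\downarrow0$,

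$$\zeta\sqrt{2\pi}=\lim_{u\downarrow0}u\sum_{c\ge1}g_r(\phi_c(z)).$$

We have $\operatorname{sech}((c+\frac12)u)\le\phi_c(z)\le\operatorname{sech}(cu)$. The function $g_r(\operatorname{sech}x)$ is nonincreasing, and it is integrable because $g_r(y)\le-r\ln(1-y)$. Both bounding Riemann sums converge to the integral in (18), which completes the proof. □

## III. Examples and Conclusion

We evaluate the results in several cases with closed forms.

*Unit price per switch.* For $\lambda=1$, the number $i$ of zero entries of the chain cycles through $m,m-1,\dots,1$, and it leaves $i$ with probability $i/m$. Its stationary law is $1/(iH_m)$. Hence $v=1/H_m$ and $b=1-1/H_m$, and the optimal bound is

$$L_n\le H_m(\delta+r)+H_m-1 .$$

*Two constituent algorithms.* For $m=2$ and integer $\lambda$, the difference of the two entries of $Z$ is uniform on $\{-\lambda,\dots,\lambda\}$. The optimal bound is

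$$L_n\le\Big(1+\frac1{2\lambda}\Big)\delta+\Big(\lambda+\frac12\Big)r+\frac{\lambda+1}4 .$$

*A perfect competitor.* For $k=0$, the first segment can last until all $m$ letters have appeared. Each later segment starts with one letter already seen. So $E\tau=mH_m+rmH_{m-1}$, and

$$\rho(m,r,0)=H_m-1+rH_{m-1}.$$

*Few switches.* Using $\int_0^\infty\ln\coth x\,dx=\pi^2/8$ in (18) gives the following values for $m=2$.

| $r$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\kappa_r$ | $1$ | $\pi^2/4$ | $1+\pi^2/4$ | $3\pi^2/4-\pi$ | $\pi^2/2$ |
| $\lim R(n,r)/\sqrt n$ | 0.399 | 0.984 | 1.383 | 1.700 | 1.969 |

For $n=10^4$ and $r=1$, the asymptotic formula gives a regret of about 98, against about 230 in (1).

We have given randomized switching algorithms whose guarantees, stated in terms of the competitor's loss, cannot be improved for any number of constituent algorithms. Like the learning rate in [1], the price $\lambda$ or the budgets must be chosen in advance. Two questions remain open. For real-valued losses and $r\ge1$, (13) leaves a lower-order gap at finite $k$. For $m\ge3$, we have not determined the exact minimax regret in terms of $n$ and $r$ alone, and setting $k=n$ in (4) loses a constant factor there.
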